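\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\vol}{vol}

\title{A Square-Root Law for Regions of Interest\\ in Convex Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A decision-maker who explores the upper image of a convex vector optimization problem asks for approximations in a succession of regions of interest (RoIs). We determine what such an exploration costs. With $m$ objectives, a homogeneous $\delta$-solution for one RoI needs about $\delta^{-(m-1)/2}$ points in the worst case. We show that $k$ RoIs of arbitrary positions and sizes do not need $k$ times as many. For $m\geq3$, the worst-case size of a common solution is of exact order
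\[
\sqrt{k\log(2k)}\;\delta^{-(m-1)/2}+k\,\delta^{-(m-2)/2},
\]
and we also give the exact order for $m=2$. A deterministic sandwich algorithm that keeps its points and cuts from round to round solves the optimal order of scalarizations for $k\log(2k)\leq1/\delta$, and is within a factor $\log(2k)$ of it for all $k$. It does so even if each RoI is chosen after the previous approximation has been inspected. Moreover, a problem-independent list of weighted sums, solved in advance, reduces the cost of every RoI to that of a problem with one objective fewer, up to a logarithm. No boundedness, smoothness, or solidity or polyhedrality of the ordering cone is assumed.
\end{abstract}

\section{Introduction}

Convex vector optimization supports decisions with several conflicting criteria by approximating the upper image, the closed convex set of attainable or dominated outcomes, by polyhedra \cite{LRU,Wagner}. Each new point or cut requires the solution of a scalar convex program, and the number of these programs grows quickly with the precision. Interactive methods therefore begin with a coarse picture and refine it where the decision-maker asks for more detail \cite{KM,LBK}.

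D\"orfler, K\"ohler and L\"ohne \cite{DKL} recently gave this idea a form that applies to all convex problems. Their \emph{homogeneous $\delta$-solutions} are accurate in a \emph{region of interest (RoI)} around a reference point and retain coarser information on the rest of the upper image. They prove existence and a local error bound, and they propose a procedure in which the decision-maker repeatedly moves the RoI and receives a new solution. The cost of this procedure is not analysed there. Classical results \cite{Dudley,BI} lead one to expect $\delta^{-(m-1)/2}$ points for one round, and hence $k\delta^{-(m-1)/2}$ for $k$ rounds. Since the RoIs may be disjoint, far apart and of very different sizes, it is not obvious that anything can be saved.

In this work, we show that the leading term grows only like $\sqrt{k\log k}$, and that this order is exact. The reason is that a convex set has a bounded supply of normal directions, which all RoIs have to share. Moving or resizing the RoI does not change these directions. The logarithm is caused by the part of a homogeneous approximation that lies outside the RoI. We also show that the saving requires no planning: it suffices not to discard earlier points and cuts.

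We consider problems
\begin{equation}\tag{VCP}
\min_x F(x)\quad\text{s.t.}\quad x\in S\quad\text{w.r.t.}\quad\leq_C,
\end{equation}
with a nonempty convex set $S\subseteq\R^n$, a non-trivial pointed closed convex cone $C\subseteq\R^m$, $m\geq2$, and a $C$-convex function $F:\R^n\to\R^m$.

Section \ref{prelim} fixes the notation. Section \ref{main} states the square-root law for the size of solutions, and Section \ref{procedure} presents the algorithm and its cost. Section \ref{comparison} relates the results to earlier work. All proofs are collected in Section \ref{proofs}, and Section \ref{conclusions} concludes.

\section{Preliminaries}\label{prelim}

We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_1$ for the $\ell_1$-norm, $\B$ for the closed unit ball and $B_r(p)=p+r\B$. The dual cone of a cone $K$ is $K^+=\{\zeta\mid\ip{\zeta}{z}\geq0\text{ for all }z\in K\}$. Vectors in $\R^{m+1}$ are written as $z=(\bar z,z_0)$ with $\bar z\in\R^m$. The notation $a\lesssim b$ means $a\leq cb$ with a constant $c$ that depends only on $m$. In lower bounds for the size of solutions, the constant may also depend on $C$. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

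The \emph{upper image} of (VCP) is $\cP=\cl(F[S]+C)$, and a finite nonempty set $X\subseteq S$ has the \emph{approximate upper image} $P_X=\conv F[X]+C$. The \emph{homogenization} of a convex set $Z$ is $\hom Z=\cl\cone(Z\times\{1\})$. We put $K=\hom\cP$. The \emph{truncated Hausdorff distance} $d_{tH}(K_1,K_2)$ of two closed convex cones is the Hausdorff distance of $K_1\cap\B$ and $K_2\cap\B$. If $K_1\subseteq K_2$, then
\begin{equation}\label{dual}
d_{tH}(K_1,K_2)=\max\{-\ip{u}{v}\mid u\in K_1^+\cap\B,\ v\in K_2\cap\B\}.
\end{equation}

A \emph{contact} of $K$ is a pair $(z,\zeta)\in K\times K^+$ with $\ip{z}{\zeta}=0$. It is a \emph{unit contact} if $\norm z=\norm\zeta=1$, and it is \emph{proper} if $z_0>0$ and $\zeta\neq0$. Up to positive factors, a proper contact has the form
\[
z=(y,1),\qquad\zeta=(w,-\ip wy),\qquad\norm w=1,
\]
where $y$ minimizes $\ip w\cdot$ over $\cP$. We call $w$ its \emph{weight}. By Moreau's decomposition, every $v\in\R^{m+1}$ is uniquely of the form $v=z-\zeta$ with a contact $(z,\zeta)$, and $z$ is the projection of $v$ onto $K$. This projection is the limit of $(y,s)$ along any minimizing sequence of the convex program
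\begin{equation}\label{scal}
\min_{x,y,s}\ \norm{v-(y,s)}\quad\text{s.t.}\quad s>0,\quad x\in sS,\quad sF(x/s)\leq_C y.
\end{equation}
We count one exact computation of this projection as one \emph{scalarization}.

We use the following classical facts, for dimensions $d\leq m+1$.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} For $0<\eta\leq1$, every subset $Z$ of a unit ball in $\R^d$ has a subset of $\lesssim\eta^{-(d-1)/2}$ points whose convex hull is within distance $\eta$ of each point of $Z$. This is the theorem of Bronshtein and Ivanov \cite{BI} combined with that of Carath\'eodory.
\item\label{F2} A convex body $T\subseteq\R^d$ with centroid $c$ satisfies $T-c\subseteq-d(T-c)$, see \cite{Schneider}.
\item\label{F3} Every origin-symmetric convex body $A\subseteq\R^d$ has a linear image between $\B$ and $\sqrt d\,\B$ (John's theorem, see \cite{Schneider}). Hence $\vol A\cdot\vol A^\circ\gtrsim1$ for the polar body $A^\circ$. It also follows that if $A\subseteq A'$ are two such bodies and $\vol A'\leq M\vol A$, then $A'\subseteq M'A$, where $M'$ depends only on $M$ and $d$.
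\item\label{F4} For every $\nu\geq2$ there are at most $\nu$ points of $2\B\subseteq\R^d$ that meet every ellipsoid in $2\B$ of volume at least $c_d(\log\nu)/\nu$. This is the $\varepsilon$-net theorem \cite{HW}.
\end{enumerate}

\section{A Square-Root Law for Regions of Interest}\label{main}

In \cite{DKL}, a reference point $p$ is taken into account by translating the upper image before it is homogenized. We also allow a change of scale, so that the decision-maker can zoom in and out.

\begin{defn}\label{defview}
A \emph{view} is a pair $V=(p,r)$ with $p\in\R^m$ and $r>0$. A finite nonempty set $X\subseteq S$ is a \emph{homogeneous $\delta$-solution for the view $V$} if
\[
d_{tH}\Bigl(\hom\frac{P_X-p}{r},\ \hom\frac{\cP-p}{r}\Bigr)\leq\delta .
\]
\end{defn}

For $r=1$ this is the concept of \cite{DKL}. For general $r$ and $\delta<1/\sqrt2$, their error bound shows that every boundary point of $P_X$ in the RoI $B_r(p)$ is within distance $2\delta r/(\sqrt{1-\delta^2}-\delta)$ of the boundary of $\cP$.

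Passing to the \emph{coordinates of the view} means replacing $F$ by $(F-p)/r$. Contacts are then transformed by
\begin{equation}\label{transform}
z\mapsto\bigl((\bar z-z_0p)/r,\ z_0\bigr),\qquad\zeta\mapsto\bigl(r\bar\zeta,\ \zeta_0+\ip{\bar\zeta}{p}\bigr).
\end{equation}
In particular, the weight of a proper contact is the same in all views. We write $d_V$ for the truncated Hausdorff distance in the coordinates of $V$.

Fix $m$ and $C$. Let $N(k,\delta)$ be the smallest number $N$ with the following property: for every problem (VCP) and any $k$ views, some set of at most $N$ points is a homogeneous $\delta$-solution for all $k$ views.

\begin{theorem}\label{size}
There is $\delta_0>0$, depending only on $m$ and $C$, such that for all $k\geq1$ and $0<\delta\leq\delta_0$,
\[
N(k,\delta)\asymp\min\Bigl\{\sqrt{k\log(2k)}\;\delta^{-(m-1)/2},\ \delta^{-(m-1)}\Bigr\}+k\,\delta^{-(m-2)/2}.
\]
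The constant in the upper bound depends only on $m$. The lower bound holds already for views with $r=1$.
\end{theorem}

\begin{remark}
For $m\geq3$, deleting $\delta^{-(m-1)}$ from the minimum changes the right-hand side by at most a constant factor. Thus there are two regimes. Up to about $\delta^{-1}\log(1/\delta)$ views, the size grows like $\sqrt{k\log k}$. Beyond that, each further view costs $\delta^{-(m-2)/2}$ points, which is the cost of a single view in a problem with $m-1$ objectives. For $m=2$, the size is of order $\min\{\sqrt{k\log(2k)/\delta},\,1/\delta\}+k$.
\end{remark}

It is essential that a view scales all objectives by the same factor.

\begin{example}\label{units}
Let $C=\R^m_+$, $F=\mathrm{id}$ and $S=\cP=\{y\in\R^m_+\mid y_1\cdots y_m\geq1\}$. The boundary of $\cP$ has positive curvature. Hence, for small $\delta$, a homogeneous $\delta$-solution for the view $((1,\dots,1),1)$ has $\gtrsim\delta^{-(m-1)/2}$ points in $U=[1/2,2]^m$ (see Lemma \ref{hit}). The matrix $D=\operatorname{diag}(5,1/5,1,\dots,1)$ maps $\cP$ onto itself, and the sets $D^{-i}U$ are pairwise disjoint. A common solution for the $k$ objective functions $DF,\dots,D^kF$ therefore has $\gtrsim k\delta^{-(m-1)/2}$ points. So $k$ independent changes of units can cost $k$ times as much as one.
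\end{example}

\section{Decision-Making Procedure}\label{procedure}

In an actual exploration, the views are not known beforehand. The following algorithm serves them one at a time. It maintains a finite list $\mathcal L$ of contacts of $K$, which defines polyhedral cones $I\subseteq K\subseteq O$ by
\[
I=\cone\{z\mid(z,\zeta)\in\mathcal L\},\qquad O=\{v\mid\ip\zeta v\geq0\text{ for all }(z,\zeta)\in\mathcal L\}.
\]
Here cones are convex hulls of rays. The initial list is arbitrary. If it is empty, then $I=\{0\}$ and $O=\R^{m+1}$.

\medskip
\noindent\textbf{Algorithm 1.} In round $i=1,2,\dots$ do the following.
\begin{enumerate}
\item Receive a view $V_i$ and a precision $\delta_i\in(0,1)$. Pass to the coordinates of $V_i$, transforming $\mathcal L$ by \eqref{transform}.
\item While there are unit vectors $u\in I^+$ and $v\in O$ with $\ip uv\leq-\delta_i$, choose any such pair. Solve two scalarizations to write $v=a-\alpha$ and $-u=b-\beta$ with contacts $(a,\alpha)$ and $(b,\beta)$, and append both contacts to $\mathcal L$.
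\item Present $I$ and $O$ to the decision-maker.
\end{enumerate}

By \eqref{dual}, a round ends with $d_{V_i}(I,O)<\delta_i$. Lemma \ref{realize} then turns the generators of $I$ into a homogeneous $\delta_i$-solution for $V_i$, and $O$ certifies its precision. The test in step 2 involves only the known polyhedra. Hence the count below covers every access to (VCP), including those needed for certification.

\begin{theorem}\label{online}
For every problem (VCP), every sequence of views and precisions, and all choices in step 2, each round of Algorithm 1 terminates. The total number of scalarizations in the first $k$ rounds is
\[
\lesssim\Bigl(\log(2k)\sum_{i=1}^k\delta_i^{-(m-1)}\Bigr)^{1/2}+\log(2k)\sum_{i=1}^k\delta_i^{-(m-2)/2}.
\]
\end{theorem}

The bound holds for all sequences, so each view may depend on everything shown before. The algorithm does not need to know $k$. In the leading term, the worst-case costs $\delta_i^{-(m-1)/2}$ of the single rounds are combined in the Euclidean norm instead of being added.

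Suppose that all precisions equal $\delta\leq\delta_0$ and that $k\log(2k)\leq1/\delta$. Then the bound is $\lesssim\sqrt{k\log(2k)}\,\delta^{-(m-1)/2}\asymp N(k,\delta)$. No method that obtains one point per scalarization has a better worst case, even if it is told all views in advance. For larger $k$, the bound is $\lesssim\log(2k)N(k,\delta)$.

Most of the work can be done before the decision-maker arrives.

\begin{theorem}\label{pre}
For every $\nu\geq2$ there is a set $W_\nu\subseteq\R^m$ of at most $\nu$ unit vectors, depending only on $m$ and $\nu$, with the following property. Let the initial list contain a proper contact with weight $w$ for each $w\in W_\nu$ for which $\ip w\cdot$ attains its minimum over $\cP$. Then, in every round of Algorithm 1, whatever its view and its precision $\delta$, the number of scalarizations is
\[
\lesssim\log(2/\delta)\Bigl(\frac{\log\nu}{\nu}\,\delta^{-(m-1)}+\delta^{-(m-2)/2}\Bigr).
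\]
\end{theorem}

For instance, after about $\delta^{-m/2}\log(2/\delta)$ weighted sums, every RoI is served with $\lesssim\delta^{-(m-2)/2}\log(2/\delta)$ scalarizations. For two objectives this is $\lesssim\log(2/\delta)$ per round.

\begin{remark}
The trade-off in Theorem \ref{pre} is optimal up to logarithmic factors. Let $\delta\leq\delta_0$ and $\nu\geq\delta^{-(m-1)/2}$. Suppose that every problem has $\nu$ points which can be completed to a homogeneous $\delta$-solution for any given view by $\mu$ further points. Then $\nu+k\mu\geq N(k,\delta)$ for all $k$. Since $\delta^{-(m-1)}+k\geq2\sqrt k\,\delta^{-(m-1)/2}$, Theorem \ref{size} gives $N(k,\delta)\gtrsim\sqrt k\,\delta^{-(m-1)/2}+k\delta^{-(m-2)/2}$. Taking for $k$ a large constant multiple of $\nu^2\delta^{m-1}$ yields $\mu\gtrsim\delta^{-(m-1)}/\nu+\delta^{-(m-2)/2}$.
\end{remark}

\section{Comparison with Existing Results}\label{comparison}

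Homogeneous $\delta$-approximations were introduced in \cite{DL}, together with a finite algorithm for spectrahedral shadows. The solution concept and the iterative choice of RoIs are due to \cite{DKL}. An earlier method that refines an approximation near reference points of the decision-maker is given in \cite{KM}. To our knowledge, no bound that is sublinear in the number of RoIs has been established for such procedures.

For one bounded set and one absolute tolerance $\varepsilon$, the order $\varepsilon^{-(m-1)/2}$ goes back to \cite{Dudley,BI}. It is attained by adaptive schemes of Kamenev \cite{Kamenev,LBK} and, in convex vector optimization, by norm-minimizing algorithms \cite{AUU,Alshahrani}. These analyses pack points on the boundary of a parallel body. Used round by round, such a bound gives a cost proportional to $k$. Lemma \ref{pack} below is a conic form of this packing argument, based on Minty's parametrization \cite{Minty}. We need it only for exceptional steps.

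The closest geometric result is the area-sensitive bound of Arya, da Fonseca and Mount \cite{AFM}. A convex body of width at least $\varepsilon$ in every direction and of surface area $a$ has an $\varepsilon$-approximation with $\lesssim\sqrt a\,\varepsilon^{-(m-1)/2}$ facets. We take from that work the idea of balancing caps against their duals through the Mahler product. Lemma \ref{caps} is a variant of the cap coverings in \cite{ELR,BL}, and the comparison of overlapping cells in the proof of Theorem \ref{online} is modelled on the corresponding property of Macbeath regions. The theorem of \cite{AFM} concerns a specially constructed polytope, one bounded body and one tolerance. In our setting, the tolerance depends on the point, on the supporting hyperplane and on the round, and its range is unbounded. The new elements are a packing of weights that is valid in all views at once, the proof that an unplanned sandwich algorithm obeys it, and the exact order in Theorem \ref{size}. The factor $\sqrt{\log k}$ has no counterpart in the area-sensitive bound.

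\section{Proofs of Theorems \ref{size}, \ref{online} and \ref{pre}}\label{proofs}

We begin with four supporting lemmas. We then prove Theorems \ref{online} and \ref{pre}, because the former is used for Theorem \ref{size}.

\begin{lemma}\label{realize}
Let $I=\cone\{z^1,\dots,z^J\}\subseteq K$ with $J\geq1$, and let $d_{V_i}(I,K)<\delta_i$ for finitely many views $V_i$. Then some $X\subseteq S$ with $|X|\leq J$ is a homogeneous $\delta_i$-solution for each $V_i$.
\end{lemma}

\begin{proof}
The strict inequalities persist under small perturbations of the $z^j$ within $K$. Indeed, in each view we may take a fine finite net of $K\cap\B$ and fix the coefficients of the nonnegative combinations of the $z^j$ that approximate its points. Each $z^j$ is a limit of points $s_j(F(x^j)+c^j,1)$ with $s_j>0$, $x^j\in S$ and $c^j\in C$. For $X=\{x^1,\dots,x^J\}$, the cone $\hom P_X\subseteq K$ contains these perturbed generators.
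\end{proof}

\begin{lemma}\label{pack}
Let $0<\eta\leq1$ and $d\leq m+1$. Let $a_t,\alpha_t$, $t=1,\dots,J$, be vectors of norm at least $1/2$ in the box $\prod_{j=1}^d[-l_j,l_j]$. Suppose that $\ip{a_t}{\alpha_{t'}}\geq0$ for all $t,t'$, that $\ip{a_t}{\alpha_t}\leq\eta/16$ for all $t$, and that
\[
\ip{a_t}{\alpha_{t'}}+\ip{a_{t'}}{\alpha_t}\geq\eta\quad\text{for }t\neq t'.
\]
Then $J\lesssim\eta\prod_{j=1}^d(1+l_j/\sqrt\eta)$.
\end{lemma}

\begin{proof}
Consider the points $\lambda a_t-\mu\alpha_t$ with $\lambda,\mu\in[1,2]\cap(1+\sqrt\eta\,\mathbb Z)$. There are at least $J/\eta$ triples $(t,\lambda,\mu)$. Two points with $t\neq t'$ have squared distance at least
\[
-2\ip{\lambda a_t-\lambda'a_{t'}}{\mu\alpha_t-\mu'\alpha_{t'}}\geq2(\eta-8\eta/16)=\eta .
\]
Two points with the same $t$ have squared distance at least $3\eta/16$, because the cosine of the angle between $a_t$ and $\alpha_t$ lies in $[0,1/4]$. All points lie in the box dilated by $4$. A comparison of volumes gives the claim.
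\end{proof}

A family of unit contacts of a closed convex cone $K'\subseteq\R^{m+1}$ is called \emph{$\eta$-separated} if $\ip{\zeta}{z'}+\ip{\zeta'}{z}\geq\eta$ for any two distinct members $(z,\zeta)$ and $(z',\zeta')$. A unit contact $(z,\zeta)$ is called \emph{$\eta$-long} if there is $e\perp z$ with
\[
\norm e=1/10,\qquad z+e\in K',\qquad\ip\zeta e\leq\eta/1000 .
\]

\begin{lemma}\label{long}
For $0<\eta\leq1$, an $\eta$-separated family of $\eta$-long contacts has $\lesssim\eta^{-(m-2)/2}$ members.
\end{lemma}

\begin{proof}
Denote the members by $(z_t,\zeta_t)$ and the associated vectors by $e_t$. After splitting the family into $\lesssim1$ classes, we may assume that all $z_t$ and $e_t$ are within distance $1/1000$ of the vectors $z^*$ and $e^*$ of one member. Put $h=10e^*-z^*/20$, so that $1\leq\norm h\leq1.01$, $\ip h{z^*}=-1/20$ and $\ip h{e^*}=1/10$. Then the hyperplane $H=h^\perp$ contains a point $a_t=z_t+\lambda_te_t$ with $\lambda_t\in[1/3,2/3]$.

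Let $\alpha_t$ be the orthogonal projection of $\zeta_t$ onto $H$. From $0\leq\ip{\zeta_t}{e_t}\leq1/1000$ we get $|\ip h{\zeta_t}|\leq0.07$, and hence $\norm{\alpha_t}\geq1/2$. Moreover, $\ip{a_t}{\alpha_t}\leq\eta/1000$. Since $z_t+e_t\in K'$, we also have $\ip{a_t}{\alpha_{t'}}=\ip{a_t}{\zeta_{t'}}\geq\ip{z_t}{\zeta_{t'}}/3$. Now apply Lemma \ref{pack} in the $m$-dimensional space $H$, with $\eta/3$ in place of $\eta$ and $l_j=2$.
\end{proof}

Let $D\subseteq\R^m$ be nonempty, closed and convex, and let $0<\varepsilon\leq R$. For a unit vector $w$ such that $\ip w\cdot$ is bounded below on $D$, define
\[
f_w=\ip w\cdot-\inf_D\ip w\cdot,\qquad\Gamma(w)=\{y\in D\mid f_w(y)\leq\varepsilon\},\qquad T(w)=\Gamma(w)+\varepsilon\B .
\]
If the \emph{cap} $\Gamma(w)$ is bounded, its \emph{core} is $\frac12(c+T(w))$, where $c$ is the centroid of $T(w)$. We also put $Q(w)=\varepsilon\,(T(w)-T(w))^\circ$. Thus $Q(w)\subseteq\frac12\B$, and $|\ip v{y-y'}|\leq\varepsilon$ for all $v\in Q(w)$ and $y,y'\in\Gamma(w)$.

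\begin{lemma}\label{caps}
Consider caps that all lie in one ball of radius $R$.
\begin{enumerate}[label=(\roman*)]
\item If the cores of $\Gamma(w)$ and $\Gamma(w')$ meet, then $f_{w'}\leq6(m+1)\varepsilon$ on $\Gamma(w)$.
\item If the cores of the caps $\Gamma(w_t)$ are pairwise disjoint, then $\sum_t1/\vol Q(w_t)\lesssim(R/\varepsilon)^{m-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The affine function $g=f_{w'}+\varepsilon$ is nonnegative on $D'=D+\varepsilon\B$, and it is at most $3\varepsilon$ on $T(w')$. A common point of the cores lies in $T(w')$ and is the midpoint of the centroid $c$ of $T(w)$ and a point of $D'$. Hence $g(c)\leq6\varepsilon$. For $y\in T(w)$ we have $c-(y-c)/m\in T(w)$ by \ref{F2}, and so $g(y)\leq(m+1)g(c)$.

(ii) By \ref{F2} and \ref{F3}, $1/\vol Q(w)\lesssim\varepsilon^{-m}\vol T(w)$. The volume of $T(w)$ is $2^m$ times that of the core. It therefore suffices to show that the union of the sets $T(w_t)$ has volume $\lesssim\varepsilon R^{m-1}$. Some coordinate of $w_t$ has modulus at least $1/\sqrt m$. A step of length $4\sqrt m\,\varepsilon$ in the corresponding direction, with the appropriate sign, takes every point of $T(w_t)$ out of $D'$. On each line parallel to a coordinate axis, the points of the convex set $D'$ from which such a step along the line leaves $D'$ have measure at most $8\sqrt m\,\varepsilon$. As the union lies in a ball of radius $2R$, Fubini's theorem completes the proof.
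\end{proof}

We now analyse one round of Algorithm 1. One execution of the loop in step 2 is called a \emph{pass}. For an affine function $\varphi$ that is positive on $\cP$, define its \emph{cell}
\[
A(\varphi)=\{v\in\B\mid\text{some affine function $l$ with gradient $v$ satisfies }|l|\leq\varphi\text{ on }\cP\}.
\]
The cell is compact, convex and origin-symmetric. It does not depend on the view: the cell of $\varphi$ with respect to $(\cP-p)/r$ equals the cell of $y\mapsto r\varphi((y-p)/r)$ with respect to $\cP$, and both functions have the same gradient.

\begin{lemma}\label{round}
Consider a round with precision $\delta$, and let $\sigma=2^{-\ell}\in[\delta,1]$ with an integer $\ell$. The round is finite, and its passes can be divided into exceptional and regular ones such that the following holds.
\begin{enumerate}[label=(\roman*)]
\item There are $\lesssim(\ell+1)\sqrt\sigma\,\delta^{-(m-1)/2}$ exceptional passes.
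\item Each regular pass $t$ appends a proper contact with some weight $w_t$, and has an associated cell $A_t=A(\varphi_t)$, where $\varphi_t$ has gradient $w_t$. These cells satisfy $\sum_t1/\vol A_t\lesssim(\ell+1)\delta^{-(m-1)}$.
\item If $t$ is regular and $v\in\frac14A_t$, then $\ip{w_t+v}\cdot$ attains its minimum over $\cP$, and no proper contact in the list before pass $t$ has the weight $(w_t+v)/\norm{w_t+v}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work in the coordinates of the view. Note that $\sqrt\sigma\,\delta^{-(m-1)/2}\geq\delta^{-(m-2)/2}\geq1$.

\emph{Step 1: Separation.} In every pass,
\[
\delta\leq-\ip uv=\ip{b-\beta}{a}+\ip u\alpha\leq\norm b+\norm\alpha .
\]
If $\norm\alpha\geq\delta/2$, we call $(a,\alpha)$ the \emph{principal contact} of the pass. Otherwise $\norm b\geq\delta/2$, and we call $(b,\beta)$ principal. Let $(z',\zeta')$ be any contact in the list before the pass. Since $v\in O$ and $u\in I^+$,
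\begin{equation}\label{old}
\ip{\zeta'}{a}\geq\ip{\zeta'}{\alpha}\qquad\text{and}\qquad\ip{\beta}{z'}\geq\ip b{z'} .
\end{equation}
In particular, the vectors $\alpha$ of principal contacts $(0,\alpha)$ have pairwise nonpositive inner products, and so have the vectors $b$ of principal contacts $(b,0)$. There are at most $4(m+1)$ such passes, and we declare them exceptional.

We normalize every other principal contact to a unit contact $(z,\zeta)$. As $\norm a,\norm\beta\leq1$, \eqref{old} gives $\ip{\zeta'}z\geq\frac\delta2\ip{\zeta'}\zeta$ or $\ip\zeta{z'}\geq\frac\delta2\ip z{z'}$. Thus every earlier contact, if normalized to a unit contact, satisfies
\begin{equation}\label{sep}
\ip z{z'}\geq\tfrac12,\ \ \ip\zeta{\zeta'}\geq\tfrac12\quad\Longrightarrow\quad\ip\zeta{z'}+\ip{\zeta'}z\geq\delta/4 .
\end{equation}
Split the principal contacts of the round into $\lesssim1$ classes in each of which the premise of \eqref{sep} holds for all pairs. Each class is $\delta/4$-separated and hence finite by Lemma \ref{pack}. From now on we treat one class.

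\emph{Step 2: Distant contacts.} Passes with $z_0\leq\sigma$ are declared exceptional. We group them by the smallest $\theta\in\{\sigma,2\sigma,\dots,1\}$ with $\norm{\bar\zeta}\leq\theta$. Within one group, put $\kappa=\sqrt{\sigma/\theta}$ and replace $(z,\zeta)$ by
\[
(\bar z,\ \kappa z_0/\sigma),\qquad(\bar\zeta/\theta,\ \kappa\zeta_0).
\]
This divides all products $\ip z{\zeta'}$ by $\theta$, and the new vectors lie in $[-1,1]^m\times[-\kappa,\kappa]$. The first has norm at least $1$, since $\kappa/\sigma\geq1$. The second has norm at least $1/2$, since either $\norm{\bar\zeta}>\theta/2$ or $\kappa=1$. Lemma \ref{pack} with $\eta=\delta/(4\theta)$ bounds the size of the group by a constant times
\[
\eta^{-(m-2)/2}\bigl(1+2\sqrt{\sigma/\delta}\bigr)\lesssim\sqrt\sigma\,\delta^{-(m-1)/2}.
\]
There are $\ell+1$ groups.

\emph{Step 3: Long contacts.} Every remaining contact is proper. It can be written as
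\[
z=(y,1)/\rho,\qquad\zeta=\tau(w,-\ip wy),\qquad1\leq\rho<1/\sigma,\quad0<\tau\leq1,\quad\norm w=1 .
\]
Put $f=\ip w{\cdot-y}$. Let $R$ be the power of two with $R/2<\rho\leq R$, and call it the \emph{shell} of the contact. There are at most $\ell+1$ shells. Since $\ip\zeta{z'}=\tau f(y')/\rho'$, any two contacts of the same shell satisfy
\begin{equation}\label{esep}
f(y')+f'(y)\geq\delta R/8 .
\end{equation}
Put $c_0=10^{-5}/m$, $\varepsilon=c_0\delta R$ and $\Gamma=\{y'\in\cP\mid f(y')\leq\varepsilon\}$. We declare the pass exceptional in two further cases:
\begin{enumerate}[label=(\alph*)]
\item $(\zeta,z)$ is a $\delta/4$-long contact of the cone $K^+$;
\item $\Gamma\not\subseteq B_{R/4}(y)$.
\end{enumerate}
By Lemma \ref{long}, case (a) occurs $\lesssim\delta^{-(m-2)/2}$ times.

For case (b), fix the shell and consider the contacts $\bigl((y/R,1),(w,-\ip wy/R)\bigr)$ of $\hom(\cP/R)$. Both vectors have norm in $[1,\sqrt2]$. By \eqref{esep}, the corresponding unit contacts $(\tilde z,\tilde\zeta)$ are $\delta/16$-separated. Choose $y'\in\Gamma$ with $\norm{y'-y}=R/4$ and write $(y'/R,1)=\mu\tilde z+e'$ with $e'\perp\tilde z$. Then $3/4\leq\mu\leq\sqrt2+1/4$ and $\norm{e'}\geq1/(4\sqrt2)$, so that $\norm{e'}/\mu>1/10$. For $e=e'/(10\norm{e'})$ we obtain $\tilde z+e\in\hom(\cP/R)$ and $\ip{\tilde\zeta}e\leq c_0\delta$. Thus $(\tilde z,\tilde\zeta)$ is $\delta/16$-long. By Lemma \ref{long}, case (b) occurs $\lesssim\delta^{-(m-2)/2}$ times in each shell. All other passes are declared regular. This proves (i).

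\emph{Step 4: The cells are large on average.} For a regular pass put $\varphi=f+\varepsilon$. We use Lemma \ref{caps} with $D=\cP$. In one shell, the caps $\Gamma=\Gamma(w)$ lie in $2R\B$. Their cores are pairwise disjoint by Lemma \ref{caps}(i) and \eqref{esep}, because $12(m+1)c_0<1/8$.

Furthermore, $Q(w)\subseteq A(\varphi)$. To see this, let $v\in Q(w)$ and $y'\in\cP$. If $y'\in\Gamma$, then $|\ip v{y'-y}|\leq\varepsilon$. Otherwise $y+\varepsilon(y'-y)/f(y')\in\Gamma$, which gives $|\ip v{y'-y}|\leq f(y')$. Now (ii) follows from Lemma \ref{caps}(ii) by summing over shells and classes.

\emph{Step 5: The cells contain no earlier weight.} Let the pass be regular, and let $l$ be affine with gradient $v$, $\norm v\leq1/4$ and $|l|\leq\varphi/4$ on $\cP$. Then $(f+l)(y)\leq\varepsilon/4$, and $f+l\geq\frac34f-\varepsilon/4$ on $\cP$. Hence $f+l$ attains its minimum over $\cP$, and all minimizers lie in the compact set $\Gamma$.

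Suppose that an earlier unit contact $(z',\zeta')$ is given, up to positive factors, by $(y',1)$ and $\hat\zeta=(w+v,-\ip{w+v}{y'})$. Then $y'$ is such a minimizer, so
\[
f(y')\leq\varepsilon,\qquad\ip{w+v}{y-y'}\leq\varepsilon/2,\qquad\norm{y'-y}\leq R/4<\rho/2 .
\]
It follows that $\ip z{z'}\geq1/2$ and $\ip\zeta{z'}\leq4\varepsilon/R=4c_0\delta$.

Every point $\xi$ of the segment from $(w,-\ip wy)$ to $\hat\zeta$ belongs to $K^+$ and satisfies $\norm\xi\geq3/4$ and $\ip\xi z\leq\varepsilon/(2\rho)\leq c_0\delta$. If $\ip\zeta{\zeta'}<1/2$, then one of these points has the form $\mu(\zeta+e)$ with $e\perp\zeta$, $\norm e=1/10$ and $\mu\geq1/2$. This gives $\ip ze\leq2c_0\delta$, which is the excluded case (a). Therefore $\ip\zeta{\zeta'}\geq1/2$. Taking $\xi=\hat\zeta$, we find $\ip{\zeta'}z\leq2c_0\delta$. Altogether $\ip\zeta{z'}+\ip{\zeta'}z\leq6c_0\delta$, contrary to \eqref{sep}. This proves (iii).
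\end{proof}

\begin{proof}[Proof of Theorem \ref{online}]
Put $L=\log(2k)$ and $\Delta=\sum_{i\leq k}\delta_i^{-(m-1)}$. Apply Lemma \ref{round} to round $i$, with $\sigma$ the smallest power of two that is at least $\max\{\delta_i,k^{-2}\}$. Then $\ell+1\lesssim L$. By the Cauchy--Schwarz inequality, the total number of exceptional passes is
\[
\lesssim L\sum_i\Bigl(k^{-1}\delta_i^{-(m-1)/2}+\delta_i^{-(m-2)/2}\Bigr)\lesssim\sqrt\Delta+L\sum_i\delta_i^{-(m-2)/2}.
\]

We now consider the regular passes of all rounds together, in the original coordinates. We claim that, for every $\gamma>0$, there are $\lesssim1/\gamma$ regular passes with $\gamma\leq\vol A_t<2\gamma$. Let $t'<t$ be two such passes, and suppose that
\[
w_t+v=w_{t'}+v'\quad\text{with }v\in\theta A_t,\ v'\in\theta A_{t'},
\]
where $\theta\leq1/2$ is a constant to be chosen. Let $l,l'$ be affine functions with gradients $v,v'$ such that $|l|\leq\varphi_t/2$ and $|l'|\leq\varphi_{t'}/2$ on $\cP$. The functions $\varphi_t+l$ and $\varphi_{t'}+l'$ have the same gradient, so one of them is everywhere at most the other. Hence $\varphi_t\leq3\varphi_{t'}$ on $\cP$ or $\varphi_{t'}\leq3\varphi_t$ on $\cP$. Consequently $A_t\subseteq3A_{t'}$ or $A_{t'}\subseteq3A_t$.

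The two volumes differ by a factor of at most $2$. By \ref{F3}, in both cases $A_{t'}\subseteq MA_t$ with a constant $M$ that depends only on $m$. For $\theta=1/(4+4M)$ we obtain $w_{t'}\in w_t+\frac14A_t$, which contradicts Lemma \ref{round}(iii). So the sets $w_t+\theta A_t\subseteq2\B$ are pairwise disjoint, and the claim follows.

Summing the claim over $\gamma,2\gamma,4\gamma,\dots$ shows that $\lesssim1/\gamma$ regular passes have $\vol A_t\geq\gamma$. By Lemma \ref{round}(ii), the number of the others is at most $\gamma\sum_t1/\vol A_t\lesssim\gamma L\Delta$. The choice $\gamma=(L\Delta)^{-1/2}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pre}]
Let $W_\nu$ consist of the normalizations of the nonzero points given by \ref{F4} for $d=m$. Apply Lemma \ref{round} with $\delta\leq\sigma<2\delta$. There are $\lesssim\log(2/\delta)\delta^{-(m-2)/2}$ exceptional passes. By part (iii), the set $w_t+\frac14A_t$ of a regular pass contains none of the points from \ref{F4}. By \ref{F3}, it contains an ellipsoid of volume $\gtrsim\vol A_t$. Thus $\vol A_t\lesssim(\log\nu)/\nu$. By part (ii), there are $\lesssim\log(2/\delta)\,\delta^{-(m-1)}(\log\nu)/\nu$ regular passes.
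\end{proof}

For large $k$, the upper bound in Theorem \ref{size} needs a construction that does not pay $\delta^{-(m-2)/2}$ points for every shell. Given a finite set $W$ of unit vectors, let $Y(W)\subseteq K$ contain one point $(y,1)$ with $y$ minimizing $\ip w\cdot$ over $\cP$, for each $w\in W$ for which a minimizer exists.

\begin{lemma}\label{complete}
Fix a view $V$ and $\delta\in(0,1)$. For every $W$ there is a finite set $Z\subseteq K$ with $d_V(\cone(Y(W)\cup Z),K)<\delta$ such that the following holds.
\begin{enumerate}[label=(\roman*)]
\item If $W$ consists of $\nu$ independent uniformly distributed unit vectors, then $|Z|$ is bounded by a random variable of expectation $\lesssim\log(2/\delta)\,\delta^{-(m-1)}/\nu+\delta^{-(m-2)/2}$.
\item If $W$ is a $c\delta$-net of the unit sphere, for a suitable $c>0$ depending only on $m$, then $|Z|\lesssim\delta^{-(m-2)/2}$.
\end{enumerate}
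\end{lemma}

\begin{proof}
We work in the coordinates of $V$ and put $\eta=\delta/(10\sqrt{m+1})$. Call a unit vector $u$ \emph{critical} if $\ip u{z^0}\geq10\eta$ for some $z^0\in K$ with $\norm{z^0}_1=1$. By \eqref{dual}, it suffices that every critical $u$ is positive on some point of $Y(W)\cup Z$.

\emph{Step 1: Points near the coordinate hyperplanes.} For each closed orthant and each of the $m+1$ coordinates $j$, consider the set $\Sigma$ of points $z\in K$ in that orthant with $\norm z_1=1$ and $|z_j|\leq\eta$. It lies within distance $2\eta$ of an affine subspace of dimension $m-1$. Applying \ref{F1} to its projection, we find $\lesssim\delta^{-(m-2)/2}$ points of $\Sigma$ whose convex hull is within distance $5\eta$ of each point of $\Sigma$. Let $Z_0$ consist of all these points and one point of $\cP\times\{1\}$.

It remains to treat critical vectors $u$ that are nonpositive on $Z_0$. For such $u$, every nonzero element of the closed convex cone
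\[
\hat G=\{z\in K\mid\ip uz\geq6\eta\norm z_1\}
\]
satisfies $|z_j|>\eta\norm z_1$ for all $j$. Since $\hat G\setminus\{0\}$ is convex, it lies in one open orthant. We treat each orthant separately and, after reflecting coordinates of $\R^m$, assume that it is the positive one.

Put $u'=u-6\eta\one$, where $\one=(1,\dots,1)$. Then $\hat G=\{z\in K\mid\ip{u'}z\geq0\}$. Indeed, if a point of the right-hand side lay outside the closed orthant, the segment joining it to $z^0$ would contain a boundary point of the orthant on which $u'$ is positive. That point would be a nonzero element of $\hat G$, which is impossible.

Consequently $G=\{y\in\cP\mid\ip{u'}{(y,1)}\geq0\}$ is a compact subset of the open positive orthant on which $\norm y_1\leq1/\eta$. The vector $u$ is positive on $G\times\{1\}$, so $G\neq\cP$ by the choice of $Z_0$. In particular $\bar u'\neq0$. Put $l(y)=\ip{u'}{(y,1)}/\norm{\bar u'}$. As $\norm{u'}\leq2$, the point $y^0\in G$ corresponding to $z^0$ satisfies $l(y^0)\geq2\eta(1+\norm{y^0}_1)$. As $l$ vanishes somewhere on $G$, we have $l\leq2/\eta$ on $G$. Our task is to place a point in every such set $G$.

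\emph{Step 2: A chart adapted to $G$.} For $R\geq1$ let $\omega(R)=\max_{y\in G}l(y)/(R+\norm y_1)$. This function is nonincreasing and satisfies
\[
\omega(2R)\geq\omega(R)/2,\qquad\omega(1+\norm{y^0}_1)\geq\eta,\qquad\omega(R)\leq2/(\eta R).
\]
Hence there is a power of two $R$ with $1+\norm{y^0}_1\leq R\leq4/\eta^2$ and $\eta/2\leq\omega(R)\leq\eta$.

Let $E=\{z\mid\ip\one z=1\}$ and $D=\{(\bar z,Rz_0)\mid z\in K\}\cap E$. The map $\chi(y)=(y,R)/(R+\norm y_1)$ sends the points of $\cP$ in the positive orthant to $D$. Define the linear function $\tilde l(z)=\ip{\nabla l}{\bar z}+z_0\,l(0)/R$. Then $\chi(G)=\{z\in D\mid\tilde l(z)\geq0\}$, and the maximum of $\tilde l$ over $D$ is $\omega(R)$.

Let $\lambda$ be the norm of the gradient of $\tilde l$ along $E$. Since $|l(0)|\leq l(y^0)+\norm{y^0}\leq2R$, we have $\lambda\leq3$. The function $\tilde l$ takes a value in $[0,\eta]$ on the standard simplex, and it has modulus at least $1/\sqrt m$ at one of the vertices. Hence $\lambda\geq1/(2\sqrt m)$. In the notation of Lemma \ref{caps}, applied in the $m$-dimensional space $E$, we have thus shown that
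\[
\chi(G)=\{z\in D\mid f_w(z)\leq h\},\qquad\eta/6\leq h\leq2\sqrt m\,\eta,
\]
for a unit vector $w\perp\one$. Put $\varepsilon=\eta/(36(m+1))$. The cap $\Gamma(w)\subseteq\chi(G)$ lies in the relative interior of the standard simplex. The last coordinate of $\chi(y^0)$ is at least $1/2$. So the segment from a minimizer of $f_w$ to $\chi(y^0)$ contains a point $z^*$ with
\begin{equation}\label{zstar}
f_w(z^*)\leq\varepsilon/2,\qquad z^*_0\geq\varepsilon/(4h)\gtrsim1 .
\end{equation}

\emph{Step 3: Many weights lead into the cap.} For $v\in\frac14Q(w)$, where $v\perp\one$, define the linear function $\psi(z)=\ip{w+v}{z-\ip\one z z^*}$. It vanishes at $z^*$, and it is at least $\varepsilon/4$ at each point of $D$ with $f_w=\varepsilon$. Let $G'\subseteq G$ be the compact preimage of $\Gamma(w)$ under $\chi$, and let $\chi(y^*)=z^*$. A segment from $y^*$ to a point of $\cP\setminus G'$ leaves $G'$ at a point whose image satisfies $f_w=\varepsilon$. Hence the affine function $y\mapsto\psi((y,R))$ vanishes at $y^*$ and is positive on $\cP\setminus G'$. Its minimum over $\cP$ is therefore attained, and only in $G'$.

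The gradient of this function is $\Phi(w+v)$, where $\Phi:\one^\perp\to\R^m$ is the linear map $\Phi(q)=\bar q-\ip q{z^*}\bar\one$. We have $\norm\Phi\lesssim1$ and also $\norm{\Phi^{-1}}\lesssim1$. For the latter, note that $q-\ip q{z^*}\one$ is orthogonal to $z^*$. By \eqref{zstar}, its last coordinate is thus $\lesssim\norm{\Phi(q)}$ in modulus, and $q$ is its orthogonal projection onto $\one^\perp$.

So $\Phi(w+\frac14Q(w))$ has volume $\gtrsim\vol Q(w)$ and lies in a ball of radius $\lesssim1$ around the origin. It contains a ball of radius $\gtrsim\delta$, because $T(w)$ has diameter at most $2$. Therefore the unit weights whose minimizers exist and lie in $G'$ have spherical measure $\gtrsim\vol Q(w)$, and they include a spherical cap of radius $\gtrsim\delta$.

\emph{Step 4: Choice of $Z$.} Fix the orthant and $R$. Among all vectors $w$ arising in Step 2, choose a maximal family $w_1,\dots,w_J$ with pairwise disjoint cores. This choice does not depend on $W$. By Lemma \ref{caps}(i) and $6(m+1)\varepsilon\leq h$, each set $G$ contains the preimage $G'_t$ of some cap $\Gamma(w_t)$. We form $Z$ by adding to $Z_0$ one point of each $G'_t\times\{1\}$ that is missed by $Y(W)$.

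In case (ii), no such set is missed. In case (i), a set of weights of probability $\pi$ is missed with probability $(1-\pi)^\nu\leq1/(\nu\pi)$. By Step 3 and Lemma \ref{caps}(ii), the expected number of sets $G'_t$ whose weights are missed is $\lesssim\sum_t1/(\nu\vol Q(w_t))\lesssim\delta^{-(m-1)}/\nu$. There are $\lesssim\log(2/\delta)$ choices of the orthant and of $R$.
\end{proof}

The lower bounds rest on the following observation.

\begin{lemma}\label{hit}
Let $X$ be a homogeneous $\delta$-solution for the view $(p,1)$. Let $w\in C^+$ with $\norm w\leq2$, let $y$ minimize $\ip w\cdot$ over $\cP$, and put $\rho=\norm{(y-p,1)}$. If $|\ip w{y-p}|\leq1$ and $\delta\rho\leq1/2$, then some $x\in X$ satisfies $\ip w{F(x)-y}\leq6\delta\rho$.
\end{lemma}

\begin{proof}
Let $d=\min_{x\in X}\ip w{F(x)-y}\geq0$. The vector $u=(w,-\ip w{y-p}-d)$ belongs to the dual cone of $\hom(P_X-p)$. By \eqref{dual}, $d=-\ip u{(y-p,1)}\leq\delta\rho\norm u\leq\delta\rho(3+d)$.
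\end{proof}

\begin{proof}[Proof of Theorem \ref{size}]
\emph{Upper bound.} Use the same set $W$ for all $k$ views in Lemma \ref{complete}, and apply Lemma \ref{realize} to the union of $Y(W)$ and the $k$ sets $Z$. Part (ii) gives $N(k,\delta)\lesssim\delta^{-(m-1)}+k\delta^{-(m-2)/2}$. Part (i), with $\nu=\lceil\sqrt{k\log(2/\delta)}\,\delta^{-(m-1)/2}\rceil$ and an outcome for which the total size is at most its expected bound, gives
\[
N(k,\delta)\lesssim\sqrt{k\log(2/\delta)}\;\delta^{-(m-1)/2}+k\delta^{-(m-2)/2}.
\]
If $k\geq\delta^{-1/2}$, then $\log(2/\delta)\lesssim\log(2k)$, and we are done. If $k<\delta^{-1/2}$, then $k\log(2k)\lesssim1/\delta$. In this case we run Algorithm 1 from the empty list on the $k$ views. Theorem \ref{online} and Lemma \ref{realize} give $N(k,\delta)\lesssim\sqrt{k\log(2k)}\,\delta^{-(m-1)/2}$.

\emph{Lower bound: setting.} Put $q=m-1$. As $C$ is pointed, $C^+$ has interior points. After a rotation, there is $\kappa\in(0,1]$ with $(-u,1)\in C^+$ for all $u\in\R^q$ with $\norm u\leq\kappa$. Let $\phi:\R^q\to\R$ be convex and $\kappa$-Lipschitz, let $S$ be its epigraph, and let $F$ be the identity. Then $\cP=S$.

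Let $\phi$ be differentiable at a \emph{test point} $t$, and put $y=(t,\phi(t))$ and $w=(-\nabla\phi(t),1)$. Suppose that the hypotheses of Lemma \ref{hit} hold for one of the views. Then $X$ has a point whose first $q$ coordinates lie in the convex set
\[
\Omega(t)=\{t'\mid\phi(t')-\phi(t)-\ip{\nabla\phi(t)}{t'-t}\leq6\delta\rho\}.
\]
It suffices to find many test points with pairwise disjoint sets $\Omega(t)$.

\emph{First construction.} Write $t=(t_1,\tilde t)\in\R\times\R^{m-2}$ and, for large $M$, let
\[
\phi(t)=\frac\kappa2\Bigl(\sqrt{M^2+t_1^2}+\sqrt{1+\norm{\tilde t}^2}\Bigr).
\]
For $i=1,\dots,k$, let $p_i$ be the point of the graph above $(Mi/k,0)$. For the view $(p_i,1)$ we use test points $(Mi/k,\tilde t)$ with $\norm{\tilde t}\leq1$. Then $\rho\leq2$ and $|\ip w{y-p_i}|\leq1$. The second derivative of the first summand is $\gtrsim1/M$ on $[-2M,2M]$, and the Hessian of the second has eigenvalues $\gtrsim1$ on $2\B$. So for small $\delta$, the set $\Omega(t)$ extends by $\lesssim\sqrt{M\delta}$ in the variable $t_1$ and by $\lesssim\sqrt\delta$ in $\tilde t$. For large $M$, the sets belonging to different $i$ are disjoint. For each $i$, a grid in $\tilde t$ gives $\gtrsim\delta^{-(m-2)/2}$ disjoint sets. Hence
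\begin{equation}\label{low1}
N(k,\delta)\gtrsim k\delta^{-(m-2)/2}.
\end{equation}

\emph{Second construction.} Let $\theta=c_1k^{-1/q}$. Here $c_1\leq\min\{\kappa/2,e^{-4}\}$ is a constant so small that $\frac\kappa2\B\subseteq\R^q$ contains points $u_1,\dots,u_k$ with mutual distances at least $4\theta$. Put $\Lambda=\log(1/\theta)\asymp\log(2k)$. We assume that
\begin{equation}\label{range}
\delta k^{1/q}\log(2k)\leq c_2
\end{equation}
for a sufficiently small constant $c_2$, so that $\delta\Lambda/\theta$ is small. Define a convex function $g$ on $\R_+$ by $g(0)=0$ and
\[
g'(s)=\frac\theta2\Bigl(1+\frac{\log s}{\Lambda}\Bigr)\quad\text{for }1\leq s\leq1/\theta,
\]
with $g'=\theta/2$ on $[0,1]$ and $g'=\theta$ on $[1/\theta,\infty)$. For large $M$, let
\[
\phi(t)=\max_{i\leq k}\Bigl\{\ip{u_i}t-\tfrac M2\norm{u_i}^2+g(\norm{t-Mu_i})\Bigr\},\qquad p_i=\bigl(Mu_i,\tfrac M2\norm{u_i}^2\bigr).
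\]
This function is convex and $\kappa$-Lipschitz. On the ball $B_{1/\theta}(Mu_i)$, the $i$-th term exceeds the $j$-th, $j\neq i$, by at least
\[
M\norm{u_i-u_j}\bigl(\tfrac12\norm{u_i-u_j}-\theta\bigr)-1/\theta\geq4M\theta^2-1/\theta>0 .
\]
In particular, these balls are pairwise disjoint.

For the view $(p_i,1)$ we use test points $t=Mu_i+s\xi$ with $\norm\xi=1$ and $1\leq\log s\leq\Lambda-1$. Then $\rho\leq2s$ and $|\ip w{y-p_i}|=sg'(s)-g(s)\leq\theta s\leq1$. Also $\delta\rho\leq2\delta/\theta\leq1/2$, so Lemma \ref{hit} applies. For $t'=Mu_i+s'\xi'$ with $\norm{\xi'}=1$ and $|\log(s'/s)|\leq1$, we have
\begin{align*}
\phi(t')-\phi(t)-\ip{\nabla\phi(t)}{t'-t}
&=g(s')-g(s)-g'(s)(s'-s)+\tfrac12g'(s)s'\norm{\xi'-\xi}^2\\
&\gtrsim\theta s\Bigl(\frac{\log^2(s'/s)}{\Lambda}+\norm{\xi'-\xi}^2\Bigr).
\end{align*}
So the points of $\Omega(t)$ in this annulus satisfy
\[
|\log(s'/s)|\lesssim\sqrt{\delta\Lambda/\theta},\qquad\norm{\xi'-\xi}\lesssim\sqrt{\delta/\theta}.
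\]
By \eqref{range}, they do not reach the boundary of the annulus. Since $\Omega(t)$ is convex, it lies entirely within the annulus. Taking a grid in $\log s$ and a separated set of directions $\xi$, we obtain, for each $i$,
\[
\gtrsim\Lambda\Bigl(\frac{\theta}{\delta\Lambda}\Bigr)^{1/2}\Bigl(\frac\theta\delta\Bigr)^{(q-1)/2}=\sqrt\Lambda\,\Bigl(\frac\theta\delta\Bigr)^{q/2}
\]
pairwise disjoint sets $\Omega(t)$. As $\theta^{q/2}\asymp k^{-1/2}$, we conclude that \eqref{range} implies
\begin{equation}\label{low2}
N(k,\delta)\gtrsim\sqrt{k\log(2k)}\;\delta^{-(m-1)/2}.
\end{equation}

\emph{Conclusion.} If \eqref{range} holds, then \eqref{low1} and \eqref{low2} prove the lower bound. Suppose that it fails. If $m\geq3$, then $k/\log(2k)\gtrsim k^{1/q}\log(2k)\gtrsim1/\delta$, and \eqref{low1} implies \eqref{low2}. If $m=2$, let $k'<k$ be the largest integer that satisfies \eqref{range}. It exists for small $\delta$, and $k'\log(2k')\gtrsim1/\delta$. Then \eqref{low2} gives $N(k,\delta)\geq N(k',\delta)\gtrsim1/\delta$. Together with \eqref{low1}, this completes the proof.
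\end{proof}

\section{Conclusions}\label{conclusions}

We determined, up to constants, the worst-case number of points needed to serve $k$ regions of interest with homogeneous $\delta$-solutions, for all $k$, all small $\delta$ and any number of objectives. The leading term grows like $\sqrt{k\log k}$, and the remaining cost per region is that of a problem with one objective fewer. This saving applies to moving and resizing the RoI, but not to rescaling the objectives independently.

For the decision-making procedure, the consequence is that points and cuts should be kept between rounds. This alone gives the optimal worst-case order of scalarizations for $k\log(2k)\leq1/\delta$, against any decision-maker. Weighted sums solved in advance give a nearly optimal trade-off between preparation and the cost of each round.

Our bounds count exactly solved scalarizations in a fixed dimension. They do not cover the polyhedral computations, and we have not optimized the dependence on $m$. For $k\log(2k)>1/\delta$, we leave open whether an online algorithm can match Theorem \ref{size} without the factor $\log(2k)$ in the second term of Theorem \ref{online}.

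\end{document}
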